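# Sign Curves of Finite Length

Claude

*Autonomous unpublished manuscript*

## the sharp modulus of continuity for trimmed directional nonlinear principal components

**Abstract.** Directional nonlinear principal component analysis ranks directions by the arc lengths of center-outward sign curves. Its consistency, however, has been established only for locally Hölder densities. We determine how far this assumption can be relaxed. We consider curves trimmed at both ends, and positive densities on $\mathbb R^d$ with a prescribed local modulus of continuity $\omega$ weaker than every Hölder modulus. All these curves have finite length, for all these densities, if and only if
$$\int_0^1\omega^2(t)\frac{dt}{t}<\infty\quad(d=2),\qquad \int_\delta^1\omega(t)\frac{dt}{t}=o\Big(\log\log\frac1\delta\Big)\quad(d\ge3).$$
Both conditions are strictly weaker than Dini's. When they hold, empirical principal directions remain consistent, provided that the population directions are unique and the grids are suitably refined. When they fail, a dense set of directions can have sign curves of infinite length. No estimator of the first principal direction is then consistent throughout the class, even among distributions whose criterion is bounded and attains its maximum.

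## 1 Introduction

Measure transportation provides a distribution on $\mathbb R^d$ with a *center-outward quantile function* $Q$, the gradient of a convex function on the unit ball (Chernozhukov et al., 2017; Hallin et al., 2021). The images of the radii under $Q$ are the *sign curves*. Hallin, Nordhausen and Radojicic (2026), henceforth HNR, build on them a nonlinear, one-sided principal component analysis, in which the first principal curve is the sign curve with the largest expected squared arc length.

HNR prove consistency for positive, locally Hölder densities. Consistent estimation of $Q$ itself needs no smoothness of the density, so it is natural to ask whether principal directions need any. They do, and the amount depends on the dimension.

### 1.1 Regularity of transport maps

For densities locally bounded away from zero and infinity, Figalli (2018) shows that $Q$ is a homeomorphism off the origin. For continuous positive densities, Caffarelli (1990) gives $Q\in W^{1,p}_{\rm loc}$ off the origin for every finite $p$. Hence *almost every* sign curve is locally rectifiable. This is not enough for a method that maximizes length over *all* directions.

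To our knowledge, the best available way to control every curve is to show that $Q$ is $C^1$. This holds under Dini's condition $\int_0^1\omega(t)\,dt/t<\infty$; see Jian and Wang (2007), and Cheng and O'Neill (2020) for further estimates in terms of a modulus. Examples in which regularity deteriorates because the sections of the potential become eccentric are given by Wang (1995) and Figalli et al. (2016). A large derivative, however, does not by itself make a length infinite.

### 1.2 Quadratic conditions

Cancellation between scales is known to improve on Dini's condition in other problems. For quasiconformal maps, quadratic conditions on the dilatation govern absolute continuity on a line and rectifiability of its image (Carleson, 1967; Anderson et al., 1988; Semmes, 1988). Fabes et al. (1984) find a square-Dini condition for elliptic measure. We borrow from this literature the ideas of summing squares across scales and of testing sharpness with lacunary oscillations. Its theorems do not apply here, because a density controls only the Jacobian determinant of $Q$, and not its dilatation.

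### 1.3 A sharp threshold

Call *weak modulus* a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that, as $t\downarrow0$,
$$\omega(t)\to0\qquad\text{and}\qquad t^{-\alpha}\omega(t)\to\infty\quad\text{for every }\alpha>0.\tag{1.1}$$
Let $\mathcal P^d_\omega$, $d\ge 2$, be the class of distributions with an everywhere positive density $f$ satisfying $|f(y)-f(y')|\le C_K\,\omega(|y-y'|)$ on each compact set $K$. By (1.1), this class contains the Hölder class of HNR. Call $\omega$ *admissible* if
$$\int_0^1\omega^2(t)\frac{dt}t<\infty\quad\text{when }d=2,\qquad \lim_{\delta\downarrow0}\frac{\int_\delta^1\omega(t)\,dt/t}{\log\log(1/\delta)}=0\quad\text{when }d\ge3.\tag{1.2}$$

For a weak modulus and fixed trimming levels, we prove that the following are equivalent:

1. $\omega$ is admissible.
2. Every trimmed sign curve of every ${\rm P}\in\mathcal P^d_\omega$ has finite length.
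3. Some estimator of the first principal direction is consistent at every ${\rm P}\in\mathcal P^d_\omega$ whose trimmed criterion is bounded and attains its maximum.

The implication from 1 to 2 comes from a regularity theorem for the Monge–Ampère equation along arbitrary segments (Theorem A.1), which may be useful elsewhere.

Section 2 contains the population results. Section 3 recalls the estimators, and Section 4 treats consistency and its failure. Section 5 illustrates the threshold, and Section 6 concludes. All proofs are in the Appendix.

## 2 Sign curves: from Hölder to merely continuous densities

### 2.1 The trimmed criterion

Write $\mathbb S_d$ for the open unit ball and $\mathcal S_{d-1}$ for the unit sphere. The spherical uniform distribution ${\rm U}_d$ has density ${\rm u}_d(x)=c_d|x|^{1-d}$ on $\mathbb S_d$. Let $\mathcal P^d_\pm\supset\mathcal P^d_\omega$ be the class of distributions whose density is locally bounded away from zero and infinity on $\mathbb R^d$.

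For ${\rm P}\in\mathcal P_\pm^d$, let $Q=Q_{\rm P}=\nabla\varphi$ be the unique gradient of a convex function pushing ${\rm U}_d$ forward to ${\rm P}$ (McCann, 1995). The sign curve in direction $u$ is $\gamma_u(r):=Q(ru)$, $0<r<1$.

Fix $0<a<b<1$. Let $L_{\rm P}(r,u)\in[0,\infty]$ be the length of $\gamma_u$ over $[a,r]$, that is, the supremum of the lengths of inscribed polygons. The trimmed criterion is
$$M_{\rm P}(u):=\int_a^bL_{\rm P}^2(r,u)\,dr .\tag{2.1}$$
The first principal direction $U_1$ maximizes $M_{\rm P}$ over $\mathcal S_{d-1}$. For $k<2d$, the direction $U_{k+1}$ maximizes it over
$$\Lambda(U_1,\dots,U_k):=\{u\in\mathcal S_{d-1}:u\perp U_1,\dots,U_k\}\cup\big(\{-U_1,\dots,-U_k\}\setminus\{U_1,\dots,U_k\}\big).$$

These are the targets of Theorems 4.1 and 4.2 in HNR, with $a=\varepsilon_0$ and $b=1-\delta_0$. HNR also assume that the ranking of directions does not change when the trimming is reduced. Since we keep $a$ and $b$ fixed, we neither use that assumption nor claim it for our examples.

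### 2.2 Finite and infinite lengths

**Theorem 2.1.** *Let $\omega$ be an admissible weak modulus and let ${\rm P}\in\mathcal P^d_\omega$. For every finite $p\geq 1$, the map $u\mapsto\gamma_u$ is continuous from $\mathcal S_{d-1}$ to $W^{1,p}([a,b];\mathbb R^d)$. In particular, $L_{\rm P}(r,u)=\int_a^r|\gamma_u'(t)|\,dt$ for every $u$, and $M_{\rm P}$ is finite and continuous.*

All the maxima defining principal directions therefore exist. The next theorem shows that (1.2) cannot be weakened.

**Theorem 2.2.** *Let $\omega$ be a weak modulus that is not admissible. Let $f_0$ be any positive $C^\infty$ probability density on $\mathbb R^d$, and let $\varepsilon>0$. There exist ${\rm P}\in\mathcal P^d_\omega$, with density $f$ satisfying $|\log(f/f_0)|\le\varepsilon$, and a dense $G_\delta$ set of directions $u$ for which $\gamma_u$ has infinite length over every nondegenerate subinterval of $(0,1)$.*

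Thus an arbitrarily small continuous perturbation of a Gaussian density can make the criterion infinite on a dense set of directions, for all trimming levels at once.

### 2.3 The role of dimension

Here is an informal account of (1.2). At scale $2^{-k}$, the potential $\varphi$ resembles a quadratic function with Hessian $H_k$. From one scale to the next, $H_k$ changes by a relative amount of order $\omega_k:=\omega(2^{-k})$. Adding these changes in absolute value leads to Dini's condition. The dyadic chord slopes of $\gamma_u$ form a martingale, however, so only the squares of their increments need to be summable. These increments have size about $\omega_k(\|H_k\|\,u^\top H_ku)^{1/2}$.

In the plane, this size is controlled by the velocity $H_ku$ and by $\det H_k$, and $\sum\omega_k^2<\infty$ suffices.

For $d\ge3$, one can stretch one transversal direction and compress another without changing either quantity. Oscillations of the curve are then amplified by $\exp(\Gamma\sum_{j\le k}\omega_j)$, where $\Gamma$ grows with the constant $C_K$. Square summability for every $\Gamma$ amounts to $\sum_{j\le k}\omega_j=o(\log k)$.

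## 3 Empirical principal directions

Let $X_1,\dots,X_n$ be i.i.d. with distribution ${\rm P}$. As in HNR, let $\overline F^{(n)}$ be the smooth interpolation of the empirical center-outward distribution function of Hallin et al. (2021), and let $\overline Q^{(n)}$ be the associated quantile function. Almost surely, $s_n:=\sup|\overline F^{(n)}-F|\to0$, where $F=Q^{-1}$, and $\overline Q^{(n)}\to Q$ uniformly on compact subsets of $\mathbb S_d\setminus\{0\}$.

For an integer $m$, put $r_j:=j/(m+1)$, and choose indices $j_1,j_2$ with $r_{j_1}\to a$ and $r_{j_2}\to b$ as $m\to\infty$. For a map $T$, define
$$M^{[m]}(T;u):=\frac1{m+1}\sum_{j=j_1}^{j_2}\Big(\sum_{l=j_1+1}^j|T(r_lu)-T(r_{l-1}u)|\Big)^2 .\tag{3.1}$$
The estimator $U_k^{(n)}$ of HNR maximizes $M^{[m_R]}(\overline Q^{(n)};\cdot)$, with $m_R=m_R(n)$, over a finite grid. This grid lies in the feasible set $\Lambda(U_1^{(n)},\dots,U_{k-1}^{(n)})$, which is the whole sphere when $k=1$.

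Let $\mathbb A:=\{x:a/2\le|x|\le(1+b)/2\}$ and $e_n:=\sup_{\mathbb A}|\overline Q^{(n)}-Q|$.

## 4 Large-sample asymptotics

**Assumption 4.1.**

1. The successive maximizers $U_1,\dots,U_{2d}$ are unique.
2. For each $k$, the Hausdorff distance between the $k$th grid of directions and its feasible set is $o_{\rm P}(1)$.
3. $m_R\to\infty$ and $m_Re_n=o_{\rm P}(1)$.

If $Q$ is $\theta$-Hölder near $\mathbb A$, then $e_n=O(s_n^\theta)$. Indeed, $y=\overline Q^{(n)}(x)$ satisfies $|F(y)-x|\le s_n$, and $y=Q(F(y))$ once $s_n$ is small. For Hölder densities we may take $\theta=1$, so the condition $m_Rs_n\to0$ of HNR implies $m_Re_n\to0$. For continuous positive densities, any $\theta<1$ is available.

The first result extends the three consistency theorems of HNR.

**Theorem 4.1.** *Let $\omega$ be an admissible weak modulus, let ${\rm P}\in\mathcal P^d_\omega$, and let Assumption 4.1 hold. Then, for $k=1,\dots,2d$ and every compact $I\subset(0,1)$,*
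$$|U_k^{(n)}-U_k|=o_{\rm P}(1),\qquad\sup_{r\in I}\big|\overline Q^{(n)}(rU_k^{(n)})-Q(rU_k)\big|=o_{\rm P}(1).$$

One might hope to go further by changing the estimator and excluding distributions with an infinite criterion. The second result shows that this fails. Call an estimator $\widehat U_n$ *consistent at* ${\rm P}$ if its distance to the set of maximizers of $M_{\rm P}$ is $o_{\rm P}(1)$.

**Theorem 4.2.**

*(i) There is a single estimator that is consistent at every ${\rm P}\in\mathcal P_\omega^d$, for every admissible weak modulus $\omega$.*

*(ii) Let $\omega$ be a weak modulus that is not admissible. Let $\widehat U_n$ be consistent at every distribution with a positive $C^\infty$ density, and let $0<\delta<1$. There exists ${\rm P}\in\mathcal P^d_\omega$ such that $M_{\rm P}$ is bounded, has a unique maximizer $U_1$, and*
$$\limsup_{n\to\infty}{\rm P}\big(|\widehat U_n+U_1|<\delta\big)=1 .$$

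Along a subsequence of sample sizes, the estimator in (ii) thus points almost exactly the wrong way.

## 5 Illustrations

The table applies (1.2) to moduli that have the stated form near zero.

| $\omega(t)$ | Dini | Admissible, $d=2$ | Admissible, $d\ge3$ |
|---|---|---|---|
| $(\log\frac1t)^{-\beta}$, $\beta>1$ | yes | yes | yes |
| $(\log\frac1t)^{-1}(\log\log\frac1t)^{-\beta}$, $0<\beta\le1$ | no | yes | yes |
| $(\log\frac1t)^{-\beta}$, $\frac12<\beta\le1$ | no | yes | no |
| $(\log\frac1t)^{-\beta}$, $0<\beta\le\frac12$ | no | no | no |

For $d\ge3$, every weak modulus with $\omega(t)=o(1/\log\frac1t)$ is admissible, while $1/\log\frac1t$ is not. The third row gives smoothness classes on which the method is sound in the plane and can break down in dimension three.

## 6 Conclusion and outlook

For the trimmed criterion, Hölder continuity can be replaced by any admissible weak modulus, and by no other weak modulus. One threshold governs both the finiteness of arc lengths and the possibility of estimating the first principal direction.

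The threshold concerns classes of distributions: an individual rough density, such as a spherical one, may well have straight sign curves. We have not treated the behavior of curves at $r=0$ and $r=1$, rates of convergence, or the corresponding threshold for the area of higher-dimensional principal manifolds.

# Appendix

## A Proofs

We write $B_r$ for the open ball of radius $r$ centered at the origin. Constants $c,C>0$ may change from line to line. Comparing sums with integrals shows that, for any fixed $q\in(0,1)$, admissibility is equivalent to
$$\sum_{k\ge1}\omega^2(q^k)<\infty\quad(d=2),\qquad\sum_{k=1}^N\omega(q^k)=o(\log N)\quad(d\ge3).\tag{A.1}$$

Monge–Ampère equations are understood in the Alexandrov sense. We use the following known facts; for (F2)–(F4), see Figalli (2017, Chapters 2–4).

**(F1)** (Figalli, 2018, Theorem 1.1.) For ${\rm P}\in\mathcal P^d_\pm$, the map $Q$ is a homeomorphism from $\mathbb S_d\setminus\{0\}$ onto the complement of a compact null set. It is a $C^\infty$ diffeomorphism if $f$ is $C^\infty$. By the transport condition, $\det\nabla^2\varphi={\rm u}_d/(f\circ Q)$ on $\mathbb S_d\setminus\{0\}$.

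**(F2)** The equation $\det\nabla^2w=1$ has a convex solution with any continuous boundary data on a ball, and with zero boundary data on a bounded convex domain. If two convex functions, continuous up to the boundary, satisfy $v\le w$ on the boundary and $\det\nabla^2v\ge\det\nabla^2w$ inside, then $v\le w$.

**(F3)** (Pogorelov, Calabi.) Let $S$ be convex with $B_{1/2}\subset S\subset B_d$, and let $\det\nabla^2w=1$ in $S$ with $w=0$ on $\partial S$. Then $w$ is smooth. Its derivatives are bounded in terms of their order, of $d$, and of the distance to $\partial S$.

**(F4)** (Alexandrov.) Let $S$ be as in (F3), and let $\frac12\le\det\nabla^2v\le2$ in $S$ with $v=0$ on $\partial S$. Then $c\le|\min v|\le C$, and any minimizer is at distance at least $c$ from $\partial S$, with $c,C$ depending only on $d$.

**(F5)** (Caffarelli, 1990.) A strictly convex solution with continuous positive right-hand side is in $W^{2,p}_{\rm loc}$ for all finite $p$, hence in $C^{1,\theta}_{\rm loc}$ for all $\theta<1$.

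### A.1 Proof of Theorem 2.1

We prove a more general statement.

**Theorem A.1.** *Let $\varphi$ be convex on an open convex set. Let $\Omega$ be an open subset on which $\varphi$ is $C^1$, has an injective gradient, and solves $\det\nabla^2\varphi=g>0$. Suppose that $|g(x)-g(x')|\le C\omega(|x-x'|^\theta)$ locally in $\Omega$, where $\theta>0$ and $\omega$ is an admissible weak modulus.*

*Let $K\subset\Omega$ be compact, and let $\mathcal K$ be the set of $(x_0,u)\in\mathbb R^d\times\mathcal S_{d-1}$ with $x_0+[a,b]u\subset K$. For every finite $p\ge1$, the curve $\gamma(r):=\nabla\varphi(x_0+ru)$ belongs to $W^{1,p}([a,b];\mathbb R^d)$, and depends continuously on $(x_0,u)\in\mathcal K$ in that space.*

The first two lemmas are a version of Caffarelli's iteration. We prove them because we need a gradient error that is linear in $\varepsilon$ and affinely invariant.

Let $y\in\mathbb R^d$ and let $H$ be positive definite. Call $(y,H)$ an *$(\varepsilon,\ell)$-fit at $x$* if the ellipsoid $E:=\{x+h:h^\top Hh\le\ell^2\}$ lies in $\Omega$ and, for some real number $\varphi_0$,
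$$\big|\varphi(x+h)-\varphi_0-y^\top h-\tfrac12h^\top Hh\big|\le\varepsilon\ell^2\qquad\text{for }x+h\in E.$$

**Lemma A.1.** *There are constants $\lambda\in(0,\frac18]$, $c_*,\varepsilon_*\in(0,1)$ and $C_*$, depending only on $d$ and satisfying $e^{C_*\varepsilon_*}\le2$, with the following property. Let $(y,H)$ be an $(\varepsilon,\ell)$-fit at $x$, with $0<\varepsilon\le\varepsilon_*$ and $|g/\det H-1|\le c_*\varepsilon$ on $E$.*

*(i) There is an $(\varepsilon/2,\lambda\ell)$-fit $(\tilde y,\tilde H)$ at $x$ such that*
$$\det\tilde H=\det H,\qquad e^{-C_*\varepsilon}H\le\tilde H\le e^{C_*\varepsilon}H,\qquad|H^{-1/2}(\tilde y-y)|\le C_*\varepsilon\ell.$$

*(ii) If $\varepsilon\le\varepsilon_*/4$ and $h^\top Hh\le\ell^2/4$, then*
$$|H^{-1/2}(\nabla\varphi(x+h)-y-Hh)|\le4C_*\varepsilon\ell.$$

*Proof.* (i) Put
$$v(\xi):=\ell^{-2}\big[\varphi(x+\ell H^{-1/2}\xi)-\varphi_0-\ell y^\top H^{-1/2}\xi\big],\qquad\delta:=c_*\varepsilon .$$
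On $\overline B_1$ we have $|v-|\xi|^2/2|\le\varepsilon$ and $|\det\nabla^2v-1|\le\delta$. We take $\varepsilon_*\le1/50$, so that $|v|\le1$.

Let $w$ solve $\det\nabla^2w=1$ in $B_1$ with $w=v$ on $\partial B_1$. By (F2),
$$(1-\delta)^{-1/d}v-\delta\le w\le(1+\delta)^{-1/d}v+\delta .$$
Hence $|w-v|\le2\delta$ and $|w-|\xi|^2/2|\le3\varepsilon$. The set $\{w<1/4\}$ lies between $B_{0.6}$ and $B_{0.8}$, so (F3) bounds the derivatives of $w$ on $B_{1/2}$.

On $B_{1/2}$, the function $w-|\xi|^2/2$ solves the homogeneous linear equation with coefficient matrix $\int_0^1{\rm cof}((1-t)I+t\nabla^2w)\,dt$. This matrix is uniformly elliptic and has bounded derivatives. Interior Schauder estimates give
$$\big\|w-|\xi|^2/2\big\|_{C^3(B_{1/4})}\le C\varepsilon,$$
with $C$ depending only on $d$.

On $B_{2\lambda}$, therefore, $v$ differs from the second-order Taylor polynomial of $w$ at $0$ by at most $(2c_*+C\lambda^3)\varepsilon$. Choose $\lambda$, and then $c_*$, so that this is at most $\varepsilon\lambda^2/2$. Set
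$$\tilde y:=y+\ell H^{1/2}\nabla w(0),\qquad \tilde H:=H^{1/2}\nabla^2w(0)H^{1/2}.$$
The three stated relations hold for a suitable $C_*$ once $\varepsilon_*$ is small. Since $\tilde H\ge H/2$, the new ellipsoid corresponds to a subset of $B_{2\lambda}$.

(ii) The pair $(y+Hh,H)$ is a $(4\varepsilon,\ell/2)$-fit at $x+h$. Apply (i) repeatedly, keeping the parameter $4\varepsilon$. This is allowed because the ellipsoids are nested and the determinant is unchanged. We obtain $(4\varepsilon,\lambda^i\ell/2)$-fits $(y_i,H_i)$ at $x+h$ with $H_i\le2^iH$. Consequently,
$$|H^{-1/2}(y_{i+1}-y_i)|\le2C_*\varepsilon\ell(\sqrt2\lambda)^i\le2C_*\varepsilon\ell\,4^{-i}.$$
Since $\varphi$ lies above its tangent plane, the fit also gives
$$|H_i^{-1/2}(\nabla\varphi(x+h)-y_i)|\le(\tfrac12+8\varepsilon)\lambda^i\ell/2.$$
Thus $y_i\to\nabla\varphi(x+h)$, and summing the increments proves (ii). ∎

**Lemma A.2.** *Under the assumptions of Theorem A.1, there exist $\ell_0>0$ and a nonincreasing positive sequence $\varepsilon_k\le\varepsilon_*/4$ such that*
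$$\sum_k\varepsilon_k^2<\infty\quad(d=2),\qquad\sum_{k\le N}\varepsilon_k=o(\log N)\quad(d\ge3),\tag{A.2}$$
*and such that the following holds with $\ell_k:=\lambda^k\ell_0$. At every $x\in K$ there are $(\varepsilon_k,\ell_k)$-fits $(y_k,H_k)$, $k\ge0$, satisfying the hypotheses of Lemma A.1 and*
$$\det H_k=g(x),\qquad cI\le H_0\le CI,\qquad e^{-C_*\varepsilon_k}H_k\le H_{k+1}\le e^{C_*\varepsilon_k}H_k .$$
*The constants $c,C$ do not depend on $x$.*

*Proof.* For small $t$, let
$$\sigma(t):=\sup\{|g(x')/g(x)-1|:x\in K,\ |x'-x|\le t\}\le C\omega(t^\theta).$$
Put $\varepsilon_0:=\varepsilon_*/4$. Choose $\rho\le1$ so that the closed $\rho$-neighborhood of $K$ lies in $\Omega$ and $\sigma(\rho)\le c_*\varepsilon_0$.

*The first fit.* For $x\in K$, let
$$\psi(x'):=\varphi(x')-\varphi(x)-\nabla\varphi(x)^\top(x'-x),\qquad S:=\{\psi<\tau\}.$$
By strict convexity and compactness, ${\rm diam}\,S\to0$ as $\tau\downarrow0$, uniformly in $x\in K$. The same is then true of $\delta:=\sup_S|g/g(x)-1|$.

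By John's lemma, there is an affine map $\mathcal T$, with linear part $T$, such that $B_1\subset\mathcal TS\subset B_d$. Put $\kappa:=|\det T|^{2/d}g(x)^{-1/d}$ and $v:=\kappa(\psi-\tau)\circ\mathcal T^{-1}$. Then $|\det\nabla^2v-1|\le\delta$ in $\mathcal TS$, and $v=0$ on the boundary. By (F4), $c\le\kappa\tau\le C$, and $\mathcal Tx$ is at distance at least $c$ from the boundary.

Let $w$ solve $\det\nabla^2w=1$ in $\mathcal TS$ with zero boundary data. Comparison gives $|v-w|\le C\delta$. By (F3), the matrix $G:=\nabla^2w(\mathcal Tx)$ satisfies $cI\le G\le CI$. For small $r$, the function $v$ differs from the second-order Taylor polynomial of $w$ at $\mathcal Tx$ by at most $C(r^3+\delta)$ on
$$\{\xi:(\xi-\mathcal Tx)^\top G(\xi-\mathcal Tx)\le r^2\kappa\tau\}\subset\mathcal TS .$$
In the original variables, this is a $(C(r+\delta/r^2),\,r\sqrt\tau)$-fit with $H_0:=T^\top GT/\kappa$ and $\det H_0=g(x)$.

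Choose $r$, and then $\tau$, independently of $x$, so that the first parameter is at most $\varepsilon_0$ and $S\subset x+B_\rho$. Put $\ell_0:=r\sqrt\tau$. The ellipsoid lies in $S$, so $H_0\ge(\ell_0/\rho)^2I$. The upper bound on $H_0$ follows from its determinant.

*The other fits.* Define
$$\varepsilon_{k+1}:=\max\{\varepsilon_k/2,\ \sigma(\rho4^{-k-1})/c_*\}.$$
This sequence is nonincreasing, and $\sigma(\rho4^{-k})\le c_*\varepsilon_k$. Each use of Lemma A.1(i) contracts the ellipsoid about $x$ by a factor at most $\sqrt2\lambda\le1/4$. The $k$th ellipsoid is thus within distance $\rho4^{-k}$ of $x$, and the lemma applies at every step.

Summing the recursion gives, for $i=1,2$,
$$\sum_{k\le N}\varepsilon_k^i\le C+C\sum_{k\le N}\omega^i(4^{-\theta k}).$$
Together with (A.1), this proves (A.2). ∎

*Proof of Theorem A.1.* Divide $[a,b]$ into $2^j$ intervals of length $\tau_j:=2^{-j}(b-a)$. Let $Z_j$ be the derivative of the corresponding piecewise linear interpolant of $\gamma$. On each interval of generation $j$, the average of $Z_{j+1}$ is $Z_j$, so $(Z_j)$ is a martingale. We claim that
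$$|Z_{j+1}-Z_j|\le\beta_j(1+|Z_j|)\quad\text{for }j\ge j_0,\qquad\sum_j\beta_j^2<\infty,\tag{A.3}$$
where $j_0$ and $(\beta_j)$ do not depend on $(x_0,u)\in\mathcal K$.

Fix an interval $[r,r+\tau_j]$ of generation $j$, and take the fits of Lemma A.2 at $x=x_0+ru$. Put $\rho_k:=\ell_k/(2|H_k^{1/2}u|)$. Then $c\le\rho_0\le C$ and $\lambda/\sqrt2\le\rho_{k+1}/\rho_k\le\sqrt2\lambda$. For $j$ large, there is a largest $k$ with $\rho_k\ge\tau_j$. It satisfies $\rho_k\le C\tau_j$ and $k\ge cj$.

Apply Lemma A.1(ii) at the two endpoints and the midpoint of the interval. Throughout the interval, we get
$$|Z_j-H_ku|+|Z_{j+1}-H_ku|\le C\varepsilon_kR,\qquad R:=(\|H_k\|\,u^\top H_ku)^{1/2}.\tag{A.4}$$

If $d=2$, the Cayley–Hamilton identity gives
$$R^2\le({\rm tr}\,H_k)\,u^\top H_ku=|H_ku|^2+\det H_k .$$
By (A.4), $R\le|Z_j|+C\varepsilon_kR+C$. For $j$ large, the middle term can be absorbed, so $R\le C(1+|Z_j|)$. Hence (A.3) holds with $\beta_j=C\varepsilon_{\lfloor cj\rfloor}$.

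If $d\ge3$, put $\Sigma_k:=\sum_{i<k}\varepsilon_i=o(\log k)$. Monotonicity gives $\varepsilon_k\le\Sigma_k/k$. Therefore
$$\varepsilon_kR\le\varepsilon_k\|H_k\|\le Ck^{-1}\Sigma_ke^{C_*\Sigma_k}\le Ck^{-3/4},$$
and (A.3) holds with $\beta_j=Cj^{-3/4}$.

Now let $p\ge2$ and $\Psi(z):=(1+|z|^2)^{p/2}$. Expand $\Psi(Z_{j+1})$ about $Z_j$. The linear term integrates to zero, and (A.3) bounds the remainder, so that
$$\int_a^b\Psi(Z_{j+1})\le(1+C_p\beta_j^2)\int_a^b\Psi(Z_j).$$
Thus $(Z_j)$ is bounded in every $L^p$, $p<\infty$, uniformly over $\mathcal K$. In particular, $\|Z_{j+1}-Z_j\|_{L^2}^2\le C\beta_j^2$.

The increments are orthogonal, so $Z_j$ converges in $L^2$ uniformly over $\mathcal K$. By interpolation, the same holds in each $L^p$. The interpolants therefore converge to $\gamma$ in $W^{1,p}$, uniformly over $\mathcal K$. Each of them depends continuously on $(x_0,u)$, hence so does $\gamma$. ∎

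*Proof of Theorem 2.1.* Take $\Omega=\mathbb S_d\setminus\{0\}$ and $g={\rm u}_d/(f\circ Q)$. By (F1) and (F5), $Q$ is injective and locally $\frac12$-Hölder on $\Omega$. At small distances $t$, the local modulus of $g$ is at most
$$Ct+C\omega(Ct^{1/2})\le C\omega(t^{1/4}).$$
Apply Theorem A.1 with $x_0=0$ and $K=\{a\le|x|\le b\}$. ∎

### A.2 Proof of Theorem 2.2

In this subsection, $\omega$ is a weak modulus that is not admissible. We build a local model with one long curve, insert it into an arbitrary smooth quantile function, and iterate.

**Lemma A.3.** *There is a constant $C_0$, depending only on $d$ and $\omega$, with the following property. For all $\varepsilon,L>0$, there are functions $\Phi_\tau$ on $\mathbb R^d$, $0\le\tau\le1$, jointly smooth in $(\tau,x)$, with positive definite Hessians, and equal to $|x|^2/2$ when $\tau=0$ or $x\notin B_2$. Writing $\Xi:=(\nabla\Phi_\tau)^{-1}$ and $W:=(\log\det\nabla^2\Phi_\tau)\circ\Xi$, they satisfy:*

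*(i) $|\Xi(y)-y|\le\varepsilon$ and $|W(y)|\le\varepsilon$ for all $y$;*

*(ii) whenever $0<t:=|y-y'|\le1$,*
$$|\Xi(y)-\Xi(y')|\le C_0t^{1/8},\qquad|W(y)-W(y')|\le C_0\big(t^{1/8}+\omega(t^2)\big);$$

*(iii) the curve $s\mapsto\nabla\Phi_1(se_1)$, $|s|\le\frac12$, has length greater than $L$.*

*Proof.* **Step 1: the construction.** We use variables $(s,z)\in\mathbb R\times\mathbb R^{d-1}$. Fix smooth cutoffs $\chi$ and $\eta$ with values in $[0,1]$. They are compactly supported in $\{|s|<1\}$ and $\{|z|<1\}$, and equal to one on $\{|s|\le\frac12\}$ and $\{|z|\le\frac12\}$, respectively.

If $d=2$, put $J:=0$ and $\Gamma:=1$. If $d\ge3$, let $J:={\rm diag}(1,-1,0,\dots,0)$, of size $d-1$, and use the failure of (A.1) to choose $\Gamma$ with
$$\limsup_{N\to\infty}\frac{\Gamma}{\log N}\sum_{k=1}^N\omega(2^{-100k})>1.\tag{A.5}$$

Let $\mu_k:=\tau\Gamma\omega(2^{-100k})$. We will choose $k_0$ large, in particular so that $\mu_{k_0}\le\log2$ for all $\tau$, and then $k_1>k_0$. For $k\geq k_0$, define
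$$S_k:=\sum_{i=k_0}^{k-1}\mu_i,\qquad A_k(s):=e^{\chi(s)S_kJ},\qquad\zeta_k:=8^kA_k(s)z,$$
$$G_k(s,\zeta):=\eta(\zeta)\Big[\tfrac12\zeta^\top\big(e^{2\chi(s)\mu_kJ}-I\big)\zeta+\mu_k\chi(s)\sin(2\pi8^ks)\,e_1^\top\zeta\Big],$$
$$V_k(s,z):=64^{-k}G_k(s,\zeta_k),\qquad V:=\sum_{k=k_0}^{k_1}V_k .$$
The first term in $G_k$ produces the transversal stretching, and the second produces the oscillation. The support of $V$ is a compact subset of $B_2$. Constants below do not depend on $k_0$, $k_1$ or $\tau$.

**Step 2: derivative bounds.** We have $\|A_k^{\pm1}\|\le2^k$ and $|\zeta_{k+1}|\ge4|\zeta_k|$. Differentiation in $s$ at fixed $z$ acts on $G_k$ as the operator
$$\mathcal D:=\partial_s+\chi'(s)S_k(J\zeta)^\top\nabla_\zeta.$$
Since $S_k\le8^k$, the function $\mathcal D^iG_k$ and its $\zeta$-derivatives of any fixed order are $O(\mu_k8^{ik})$. Moreover, $\mathcal D^iG_k$ vanishes at $\zeta=0$ and for $|\zeta|\ge1$. Each $z$-derivative costs a factor at most $16^k$. Hence
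$$|\nabla V_k|\le C4^{-k},\qquad|\nabla^2V_k|\le C4^k,\qquad|\nabla^3V_k|\le C64^k.\tag{A.6}$$
Summing $\min(4^{-k},4^kt)$ over $k$ shows that $\nabla V$ is $\frac12$-Hölder with constant $C$. Also, $|\nabla V|\le C4^{-k_0}$.

For $k_0$ large, $\|\nabla_\zeta^2G_k\|\le C\mu_k\le\frac12$. We may then define
$$N_k(s,z):=\log\det\big(I+\nabla_\zeta^2G_k(s,\zeta_k)\big),$$
which satisfies $|\nabla N_k|\le C16^k$. It vanishes when $|\zeta_k|\ge1$. It also vanishes when $|\zeta_k|\le\frac12$, because the matrix is then $e^{2\chi\mu_kJ}$ and ${\rm tr}\,J=0$. It follows that
$$|N_k|+|\partial_s^2V_k|\le C\mu_k|\zeta_k|\,\mathbf 1\{|\zeta_k|<1\}.$$
Since $\mu_k$ is nonincreasing and $|\zeta_{k+1}|\ge4|\zeta_k|$, we obtain, for every integer $m\ge0$,
$$\sum_{k_0\le k\le k_1,\ k>m}\big(|N_k|+|\partial_s^2V_k|\big)\le C\mu_{m+1}.\tag{A.7}$$
In particular, $|\partial_s^2V|\le\frac12$ for $k_0$ large.

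**Step 3: convexity.** Given $(s,z)$, let $k$ be the largest index in $[k_0,k_1]$ with $|\zeta_k|<1$. If there is none, then $\nabla_z^2V=0$. Otherwise, the terms with $i>k$ vanish near $(s,z)$. For $i<k$ we have $|\zeta_i|\le\frac14$, so $\nabla_z^2V_i=A_{i+1}^2-A_i^2$. Since $A_{k_0}=I$, telescoping gives
$$I+\nabla_z^2V=A_k\big(I+\nabla_\zeta^2G_k\big)A_k\ge\tfrac12\,4^{-k}I .$$
Here $|z|<4^{-k}$ and $\det A_k=1$. In all cases, therefore, $I+\nabla_z^2V$ is positive definite, and
$$I+\nabla_z^2V\ge\tfrac12\min(1,|z|)\,I,\qquad\log\det(I+\nabla_z^2V)=\sum_{k=k_0}^{k_1}N_k.\tag{A.8}$$

Define $\Phi_\tau$ by a partial Legendre transform:
$$\Phi_\tau(x_1,z):=\max_{s\in\mathbb R}\big\{x_1s-\tfrac12s^2+\tfrac12|z|^2+V(s,z)\big\}.$$
It is convex, being a maximum of convex functions of $(x_1,z)$. The maximizer is the unique solution of $x_1=s-\partial_sV(s,z)$, and depends smoothly on $(\tau,x_1,z)$. Off the support of $V$ it equals $x_1$, so $\Phi_\tau=|x|^2/2$ there.

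Introduce the maps
$$X(s,z):=(s-\partial_sV,\ z),\qquad Y(s,z):=(s,\ z+\nabla_zV).$$
Then $\nabla\Phi_\tau\circ X=Y$. Taking Jacobians,
$$(\det\nabla^2\Phi_\tau)\circ X=\frac{\det(I+\nabla_z^2V)}{1-\partial_s^2V}>0 .$$
So the Hessian is positive definite, $\nabla\Phi_\tau$ is a diffeomorphism of $\mathbb R^d$, and
$$\Xi=X\circ Y^{-1},\qquad W=\Big(\sum_kN_k-\log(1-\partial_s^2V)\Big)\circ Y^{-1}.\tag{A.9}$$
By Step 2, statement (i) holds once $k_0$ is large. Fix such a $k_0$.

**Step 4: moduli of continuity.** Let $y=Y(s,z)$ and $y'=Y(s',z')$, with $t=|y-y'|\le1$. Then $|s-s'|\le t$, and the Hölder bound on $\nabla V$ gives $|Y(s,z)-Y(s,z')|\le Ct^{1/2}$.

At least half of the segment $[z,z']$ lies at distance at least $|z-z'|/4$ from the origin. Integrating the inequality in (A.8) along this segment yields
$$|z-z'|\min(1,|z-z'|)\le16\,|Y(s,z)-Y(s,z')| .$$
Thus $|(s,z)-(s',z')|\le Ct^{1/4}$. The bound on $\Xi$ follows from (A.9) and the Hölder bound on $\nabla V$.

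For $W$, choose $m\ge0$ with $64^m\le t^{-1/8}<64^{m+1}$, and split the sums $\sum N_k$ and $\sum\partial_s^2V_k$ at $m$. By Step 2, the terms with $k\le m$ have total Lipschitz constant at most $C64^m$. They contribute at most $Ct^{1/8}$. By (A.7), the other terms contribute at most
$$C\mu_{m+1}\le C\Gamma\omega(t^2),$$
because $t^2>2^{-96(m+1)}$. As $|\partial_s^2V|\le\frac12$, the logarithm in (A.9) only changes the constants. This proves (ii).

**Step 5: length.** Take $\tau=1$. Since $V(s,0)=0$, we have $X(s,0)=(s,0)$. For $|s|\le\frac12$, the second coordinate of $\nabla\Phi_1(se_1)$ is
$$\sum_{k=k_0}^{k_1}\nu_k8^{-k}\sin(2\pi8^ks),\qquad \nu_k:=\begin{cases}\mu_k,&d=2,\\ \mu_ke^{S_k},&d\ge3.\end{cases}$$
The $L^1$ and $L^2$ norms of lacunary trigonometric sums are equivalent (Zygmund, 1959, Chapter V, Theorem 8.20). The length is therefore at least
$$2\pi\int_{-1/2}^{1/2}\Big|\sum_{k=k_0}^{k_1}\nu_k\cos(2\pi8^ks)\Big|\,ds\ge c\Big(\sum_{k=k_0}^{k_1}\nu_k^2\Big)^{1/2}.$$

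For $d=2$, the series $\sum\nu_k^2$ diverges because (A.1) fails. For $d\ge3$,
$$e^{S_{N+1}}-1=\sum_{k=k_0}^Ne^{S_k}(e^{\mu_k}-1)\le2\sum_{k=k_0}^N\nu_k\le2\sqrt N\Big(\sum_{k=k_0}^N\nu_k^2\Big)^{1/2}.$$
By (A.5), $e^{S_{N+1}}\ge N$ for infinitely many $N$, so the series diverges again. A large $k_1$ gives (iii). ∎

Call a distribution *smooth* if it has a positive $C^\infty$ density. It matters in the next lemma that the constant $C_1:=C_0+2$ does not depend on the distribution being modified.

**Lemma A.4.** *Let ${\rm P}$ be smooth, with density $f$ and quantile function $Q$. Let $B$ be an open ball with center $x_0=|x_0|u$ and closure in $\mathbb S_d\setminus\{0\}$, and let $\varepsilon,L>0$. There are smooth distributions ${\rm P}_\tau$, $0\le\tau\le2$, with ${\rm P}_0={\rm P}$, densities $fe^{h_\tau}$ and quantile functions $Q_\tau$, such that:*

*(i) $Q_\tau=Q$ off $B$, $\sup|Q_\tau-Q|\le\varepsilon$, and $\tau\mapsto Q_\tau$ is continuous in $C^1(\overline B)$;*

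*(ii) $h_\tau$ has compact support, $|h_\tau|\le\varepsilon$, and $|h_\tau(y)-h_\tau(y')|\le C_1\omega(|y-y'|)$ for all $y\ne y'$;*

*(iii) the curve $r\mapsto Q_2(ru)$, restricted to $ru\in B$, has length greater than $L$.*

*Proof.* Shrink $B$ so that ${\rm diam}\,Q(B)\le\varepsilon$. Suppose that $\tilde\varphi-\varphi\in C_c^\infty(B)$ and that $\nabla^2\tilde\varphi$ is positive definite on $B$. Then $\tilde\varphi$ is convex on $\mathbb S_d$. The maps $\nabla\tilde\varphi$ and $Q$ are injective and orientation-preserving on $\overline B$, and agree on $\partial B$. By degree theory, they map $B$ onto the same set.

It follows that $\sup|\nabla\tilde\varphi-Q|\le\varepsilon$, and that $\nabla\tilde\varphi$ is the quantile function of a smooth distribution. Its density $\tilde f$ equals $f$ off a compact subset of $Q(B)$, and
$$\tilde f(\nabla\tilde\varphi(x))={\rm u}_d(x)/\det\nabla^2\tilde\varphi(x),\qquad x\in B.\tag{A.10}$$
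We make two modifications of this kind.

*Making the potential quadratic near $x_0$.* Let $q$ be the second-order Taylor polynomial of $\varphi$ at $x_0$. Let $\psi\in C_c^\infty(B_1)$ equal one on $B_{1/2}$. For $0\le\tau\le1$, put
$$\varphi_\tau(x):=\varphi(x)+\tau\,\psi\big((x-x_0)/\rho\big)\,(q-\varphi)(x).$$
Then $|\nabla^i(\varphi_\tau-\varphi)|\le C\rho^{3-i}$ for $i\le3$. For small $\rho$, the Hessians are uniformly positive definite on $B$. Formula (A.10) gives $|h_\tau|\le C\rho$ and $|\nabla h_\tau|\le C$, with $C$ independent of $\rho$.

The increments of $h_\tau$ at distance $t$ are thus at most $C\min(\rho,t)$. By (1.1), we can fix $\rho$ so small that this is at most $\omega(t)$ for all $t$, and that $|h_\tau|\le\varepsilon/2$.

*Inserting the model.* Write $\nabla^2\varphi(x_0)=T^\top T$, where $Tu$ is a positive multiple of $e_1$. Fix $\kappa>0$ with $\kappa T^{-1}B_3\subset B_{\rho/2}$. Take $\Phi_\tau$ from Lemma A.3, with parameters $\varepsilon'$ and $L'$. For $0\le\tau\le1$, put
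$$\varphi_{1+\tau}(x):=\varphi_1(x)+\kappa^2\big(\Phi_\tau(\xi)-\tfrac12|\xi|^2\big),\qquad\xi:=T(x-x_0)/\kappa .$$
For $\xi\in B_3$, the gradient of this function is $Q(x_0)+\kappa T^\top\nabla\Phi_\tau(\xi)$. So its Hessian is positive definite, and (iii) holds when $L'$ is large.

Let $\beta$ be a Lipschitz function on $\mathbb R^d$ that equals $\xi\mapsto\log{\rm u}_d(x_0+\kappa T^{-1}\xi)$ on $B_3$. Write $y=Q(x_0)+\kappa T^\top v$. By (A.10),
$$(h_{1+\tau}-h_1)(y)=\beta(\Xi(v))-\beta(v)-W(v).$$
This holds for all $v\in\mathbb R^d$, since both sides vanish for $v\notin B_2$.

By Lemma A.3, this function is bounded by $C\varepsilon'$. Its increments at small distances $t=|y-y'|$ are at most $Ct^{1/8}+C_0\omega(Ct^2)$. Here $C$ does not depend on $\varepsilon'$ or $L'$. By (1.1), there is $t_*>0$, also independent of $\varepsilon'$ and $L'$, such that the increments are at most $(C_0+1)\omega(t)$ for $t\le t_*$.

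Finally, choose $\varepsilon'$ with $2C\varepsilon'\le\min\{\omega(t_*),\varepsilon\}$. This covers $t>t_*$ and completes the proof of (ii). ∎

**Lemma A.5.** *Let ${\rm P}^0$ be smooth. Let ${\rm P}^j$, with density $f^j$ and quantile function $Q^j$, be obtained from ${\rm P}^{j-1}$ by Lemma A.4, with tolerance $\varepsilon_j$ and any choice of $B$, $L$ and $\tau$. Suppose that each $\varepsilon_{j+1}$ is small enough, depending only on the first $j$ steps. Then there is ${\rm P}\in\mathcal P^d_\omega$, with density $f$, such that for all $j\ge0$,*
$$\sup|\log(f/f^j)|\le2\varepsilon_{j+1},\qquad\sup|Q_{\rm P}-Q^j|\le2\varepsilon_{j+1}.$$

*Proof.* The function $h^j:=\log(f^j/f^{j-1})$ is Lipschitz. Put $t_0:=\infty$. By (1.1), there is $0<t_j<t_{j-1}$ such that the increments of $h^j$ at distances $t\le t_j$ are at most $2^{-j}\omega(t)$. Require
$$\varepsilon_{j+1}\le\min\{\varepsilon_j/2,\ 2^{-j-2}\omega(t_j)\}.$$
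The increments of $h^j$ at distance $t$ are then at most $2^{-j}\omega(t)$, unless $t_j<t<t_{j-1}$. For a given $t$, this exception occurs for at most one $j$, and the bound $C_1\omega(t)$ applies to it.

Hence $h:=\sum_jh^j$ converges uniformly and has modulus at most $(C_1+1)\omega$. So $f:=f^0e^h$ is the density of some ${\rm P}\in\mathcal P^d_\omega$. The maps $Q^j$ also converge uniformly. Their limit is the gradient of a convex function and pushes ${\rm U}_d$ forward to ${\rm P}$, so it equals $Q_{\rm P}$. The two bounds follow by summing geometric series. ∎

*Proof of Theorem 2.2.* Consider pairs $(O,I)$, where $O$ belongs to a countable base of nonempty open subsets of $\mathcal S_{d-1}$, and $I$ is a nonempty open interval with rational endpoints in $(0,1)$. List them as $(O_j,I_j)_{j\ge1}$, with each pair occurring infinitely often.

Start from the density $f_0$, with $\varepsilon_1\le\varepsilon/2$. At step $j$, use Lemma A.4 with $\tau=2$, $L=j$, and a ball contained in $\{ru:r\in I_j,\ u\in O_j\}$. For some $u_j\in O_j$, the sign curve of ${\rm P}^j$ then has an inscribed polygon of length greater than $j$, with parameters in $I_j$. This polygon has finitely many vertices. By Lemma A.5, we can choose $\varepsilon_{j+1}$ so small that the same is true for the limit ${\rm P}$.

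For each $I$ and each integer $N$, the set of $u$ for which $\gamma_u$ has length greater than $N$ over $I$ is therefore dense. It is open because $Q_{\rm P}$ is continuous. By Baire's theorem, the intersection of these countably many sets is a dense $G_\delta$. ∎

### A.3 Proof of Theorem 4.1

**Lemma A.6.** *Let ${\rm P}\in\mathcal P^d_\omega$ for an admissible weak modulus $\omega$; this includes all smooth ${\rm P}$.*

*(i) If $m\to\infty$ and $m\sup_{\mathbb A}|T_m-Q_{\rm P}|\to0$, then $M^{[m]}(T_m;\cdot)\to M_{\rm P}$ uniformly on $\mathcal S_{d-1}$.*

*(ii) For every $\delta>0$ there is $\varepsilon>0$ such that, if ${\rm P}'\in\mathcal P^d_\pm$ and $\sup_{\mathbb A}|Q_{{\rm P}'}-Q_{\rm P}|\le\varepsilon$, then $M_{{\rm P}'}\ge M_{\rm P}-\delta$ on $\mathcal S_{d-1}$.*

*Proof.* (i) Apply Theorem 2.1 on $[a/2,(1+b)/2]$. The derivatives $\gamma_u'$, extended by zero, form a compact subset of $L^1(\mathbb R)$ that is bounded in $L^2(\mathbb R)$. Let $\Pi_m$ be the operator that averages over the cells $[r_{l-1},r_l]$. On a cell $I\subset[a/2,(1+b)/2]$,
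$$0\le\int_I|\gamma_u'|-\Big|\int_I\gamma_u'\Big|\le\int_I|\gamma_u'-\Pi_m\gamma_u'| .$$
The $\Pi_m$ are contractions of $L^1$ that converge strongly to the identity, hence uniformly on compact sets. So polygonal lengths approximate arc lengths uniformly in $u$ and $j$.

The bound $\int_I|\gamma_u'|\le C|I|^{1/2}$ controls both the shift of the endpoints and the Riemann sum error in (3.1). Thus $M^{[m]}(Q_{\rm P};\cdot)\to M_{\rm P}$ uniformly. Replacing $Q_{\rm P}$ by $T_m$ changes each polygonal length by at most $2m\sup_{\mathbb A}|T_m-Q_{\rm P}|$, which tends to zero.

(ii) Take $j_1=\lceil a(m+1)\rceil$ and $j_2=\lfloor b(m+1)\rfloor-1$. Polygons are no longer than the arcs they are inscribed in, and $L_{{\rm P}'}(\cdot,u)$ is nondecreasing. Therefore $M_{{\rm P}'}\ge M^{[m]}(Q_{{\rm P}'};\cdot)$ for every ${\rm P}'$.

By (i), we can fix $m$ with $M^{[m]}(Q_{\rm P};\cdot)\ge M_{\rm P}-\delta/2$. For this $m$ and small $\varepsilon$, replacing $Q_{\rm P}$ by $Q_{{\rm P}'}$ changes the left-hand side by at most $\delta/2$. ∎

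*Proof of Theorem 4.1.* With Lemma A.6 available, the argument follows HNR (Appendix A.3). Every subsequence has a further subsequence along which the convergences in Assumption 4.1 hold almost surely. We work along it, at a fixed outcome. By Lemma A.6(i), the empirical criterion converges uniformly to the continuous function $M_{\rm P}$.

Suppose that $U_i^{(n)}\to U_i$ for all $i<k$. The inner products of distinct directions lie in $\{0,-1\}$, so they eventually equal their limits. The antipodal pairs are then the same, and the spans have converging orthonormal bases. Hence the empirical feasible sets, and their grids, converge in Hausdorff distance to $\Lambda(U_1,\dots,U_{k-1})$.

Any limit point of $U_k^{(n)}$ is therefore feasible. Comparison with gridpoints tending to $U_k$ shows that it maximizes $M_{\rm P}$ over the feasible set. By uniqueness, it equals $U_k$. Induction on $k$ proves the first assertion.

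The second follows from the locally uniform convergence of $\overline Q^{(n)}$ and the uniform continuity of $Q$ on compact annuli. ∎

### A.4 Proof of Theorem 4.2

**Statement (i).** We use lower confidence bounds for a lower semicontinuous functional, an idea due to Donoho (1988). Let $\widetilde{\rm P}_n$ be the empirical distribution of the observations rounded to $n^{-1}\mathbb Z^d$. Let $\mathcal B_n$ be the set of ${\rm P}'\in\mathcal P^d_\pm$ within Lévy distance $n^{-1/3}$ of $\widetilde{\rm P}_n$, and put
$$\underline M_n(u):=\inf_{{\rm P}'\in\mathcal B_n}M_{{\rm P}'}(u).$$
This function is bounded, because $\mathcal B_n$ contains a Gaussian smoothing of $\widetilde{\rm P}_n$. Let $\widehat U_n$ maximize it to within $1/n$. We choose $\widehat U_n$ as a function of the countably-valued statistic $\widetilde{\rm P}_n$, so it is measurable.

Let ${\rm P}\in\mathcal P_\omega^d$ with $\omega$ admissible. The Kolmogorov distance between ${\rm P}$ and the empirical distribution is almost surely $O(\sqrt{\log n/n})$ (Kiefer, 1961). Rounding adds at most $1/n$ to the Lévy distance. Almost surely, then, ${\rm P}\in\mathcal B_n$ for large $n$, and so $\underline M_n\le M_{\rm P}$.

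On the same event, every sequence ${\rm P}_n'\in\mathcal B_n$ converges weakly to ${\rm P}$. Weak convergence implies uniform convergence of the quantile functions on compact subsets of $\mathbb S_d$ where $Q_{\rm P}$ is single-valued (Segers, 2022, Theorem 1.1(b)). Hence
$$\sup_{{\rm P}'\in\mathcal B_n}\ \sup_{\mathbb A}|Q_{{\rm P}'}-Q_{\rm P}|\to0.$$
By Lemma A.6(ii), $\underline M_n\to M_{\rm P}$ uniformly. Since $M_{\rm P}$ is continuous, every limit point of $\widehat U_n$ maximizes it.

**Statement (ii).** The proof is a diagonal argument, in the spirit of Le Cam and Schwartz (1960). It rests on the following observation.

*Let ${\rm P}'$ be smooth, let $O$ be a nonempty open spherical cap, and let $\Theta>\max M_{{\rm P}'}$. Lemma A.4 provides a modification, with arbitrarily small tolerance, that leaves the sign curves with $u\notin O$ unchanged and raises the maximum of the criterion to exactly $\Theta$.*

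Indeed, take $B\subset\{ru:a<r<(a+b)/2,\ u\in O\}$ and $L^2(b-a)/2>\Theta$. The maximum of the criterion is continuous in $\tau$. It is below $\Theta$ at $\tau=0$ and above $\Theta$ at $\tau=2$, so it equals $\Theta$ for some $\tau$. All maximizers then lie in $O$.

Start from any smooth ${\rm P}^0$. Write $M^j:=M_{{\rm P}^j}$, and set $\Theta_j:=\max M^0+1-2^{-j}$, which increases to a finite limit $\Theta_\infty$. Let $O_1$ be an open cap of diameter less than $\delta/2$. Choose pairwise disjoint open caps $O_1',O_2',\dots$ inside $-O_1$. For $i=1,2,\dots$, perform the following two steps, with tolerances always small enough for Lemma A.5. Denote the limit by ${\rm P}\in\mathcal P^d_\omega$.

*Step $2i-1$.* Raise the maximum to $\Theta_{2i-1}$ inside $O_i$. The set $\{M^{2i-1}>\Theta_{2i-2}\}$ is a nonempty open subset of $O_i$. Choose an open cap $O_{i+1}$, of diameter at most $1/i$, whose closure lies in this set. By Lemmas A.5 and A.6(ii), we can take $\varepsilon_{2i}$ so small that
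$$M_{\rm P}\ge M^{2i-1}-1/i\qquad\text{on }\mathcal S_{d-1}.\tag{A.11}$$

*Step $2i$.* Raise the maximum to $\Theta_{2i}$ inside $O_i'$. All maximizers of $M^{2i}$ lie in $-O_1$, and $\widehat U_n$ is consistent at ${\rm P}^{2i}$. So there is $n_i\ge i$ for which the event
$$E_i:=\{{\rm dist}(\widehat U_{n_i},-O_1)<\delta/2\}$$
has probability at least $1-1/i$ under ${\rm P}^{2i}$. Take $\varepsilon_{2i+1}\le1/(2in_i)$. The density bound in Lemma A.5 then gives
$${\rm P}(E_i)\ge e^{-1/i}(1-1/i).\tag{A.12}$$

The nested caps $O_i$ have exactly one common point, which we call $U_1$. By (A.11), $M_{\rm P}(U_1)\ge\Theta_{2i-2}-1/i$ for all $i$. Conversely, lower semicontinuity of length and Fatou's lemma give $M_{\rm P}(U_1)\le\liminf_jM^j(U_1)\le\Theta_\infty$. So $M_{\rm P}(U_1)=\Theta_\infty$.

Any $u\ne U_1$ belongs to only finitely many of the caps $O_i$ and $O_i'$. Its sign curve is therefore modified only finitely often. For some $j$,
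$$M_{\rm P}(u)=M^j(u)\le\Theta_j<\Theta_\infty .$$
Thus $M_{\rm P}$ is bounded and $U_1$ is its unique maximizer.

On $E_i$ we have $|\widehat U_{n_i}+U_1|<\delta$, and (A.12) completes the proof. ∎
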